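# Dependencies Forced by Binary Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no polynomial-time criterion can decide whether two variables $a$ and $b$ are dependent given a set $C$ in every strictly positive binary distribution whose Markov network is a given graph $G$. The problem is complete for the complement of the class $\mathrm{succ}\exists\mathbb R$, and hence coNEXP-hard, even when $G-C$ has treewidth at most 12. It is solvable in polynomial time when $G-C$ is a forest, and it is already NP-hard at treewidth two. The hardness proofs rest on a property of conditional independence for binary variables with pendant neighbors.

## 1 Introduction

The Markov network of a strictly positive distribution carries two kinds of information. Its missing edges imply independencies, which are read off by vertex separation. Its edges record dependencies between two variables given all the others, and these may force further dependencies. Knowing which ones are forced tells us how much of the common assumption of perfectness, or faithfulness, follows from the graph alone.

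Becker, Geiger and Meek (2000) settled this for trees. If the Markov network of a strictly positive binary or normal distribution is a tree, then any two vertices that are not separated by a set $C$ are dependent given $C$. Separation is no longer the right criterion in a graph with cycles, because different paths can cancel. One might still hope that a more elaborate criterion extends their theorem to all graphs.

We prove that for strictly positive binary distributions there is no such criterion that runs in polynomial time. Deciding whether a graph $G$ forces one pair of variables to be dependent given $C$ is as hard as refuting a succinctly described system of exponentially many polynomial equations over the reals. This holds even if $G-C$ has treewidth at most 12, and the resulting lower bound needs no unproved complexity assumption. We also give an exact criterion when $G-C$ is a forest, and prove NP-hardness when $G-C$ has treewidth two. For normal distributions the same question is easy on every graph, so the two classes that agree on trees differ greatly beyond them.

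Criteria for reading dependencies from Markov networks were given for graphoids by Bouckaert (1995) and for weakly transitive graphoids by Peña, Nilsson, Björkegren and Tegnér (2009). These criteria are complete relative to derivations from a list of axioms, whereas we ask what holds in all distributions of a class. Perfectness on arbitrary graphs is known under the additional assumption of total positivity (Fallat et al., 2017). The closest lower bound is due to Makowski (2024), who proved that implication between independence statements is coNEXP-hard for binary variables. His problem allows an arbitrary list of statements, and his reduction relies on functional dependencies. Here strict positivity excludes functional dependencies, and the input is a graph and one statement about two variables.

## 2 Preliminaries

Lowercase letters denote variables, capitals denote sets of variables, and boldface denotes their values. Except in Theorem 10, all variables take the values $\pm1$. All distributions are strictly positive. We write $a\perp_P b\mid C$ for conditional independence in $P$. The *Markov network* of $P$ joins $u$ and $v$ exactly when they are dependent given all other variables.

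Let $F$ be a positive function of $u$, $v$ and possibly other variables. The *coupling* of $u$ and $v$ in $F$ is

$$J_{uv}F=\frac14\log\frac{F(+,+)F(-,-)}{F(+,-)F(-,+)},$$

viewed as a function of the other variables. It vanishes exactly when the $2\times2$ table of $F$ in $u,v$ is singular. Couplings add when functions are multiplied. The statement $a\perp_P b\mid C$ says that $J_{ab}P(a,b,C)$ is identically zero.

We use three elementary facts.

- **Expansion:** Write $\log P$ as a multilinear polynomial. Then $(u,v)$ is an edge of the Markov network if and only if some monomial with a nonzero coefficient contains $uv$.

- **Factorization:** $P$ is a product of positive functions on the cliques of its Markov network. Their values can be taken to be products of integer powers of the values of $P$. This is the Hammersley–Clifford theorem (Lauritzen, 1996).

- **Path rule:** Let $F$ be a product of positive functions on the vertices and edges of a tree. Sum over the interior vertices of the path from $u$ to $v$, and either sum over or fix each vertex off this path. The resulting coupling of $u$ and $v$ is nonzero if and only if every edge function on the path has nonzero coupling.

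The path rule holds because the resulting table is a product of the edge tables on the path and positive diagonal matrices. It is a matrix form of the following theorem.

**Theorem 1 (Becker, Geiger and Meek, 2000)** *If the Markov network $G$ of a strictly positive binary distribution $P$ is a tree, then $a\perp_P b\mid C$ holds exactly when $C$ separates $a$ from $b$ in $G$.*

A *query* $(G,a,b,C)$ consists of a graph, two distinct vertices, and a set of other vertices. A *witness* is a strictly positive binary distribution $P$ whose Markov network is exactly $G$ and which satisfies $a\perp_P b\mid C$. A query is *forced* if it has no witness. We write $G-C$ for the graph obtained by deleting $C$.

A *succinct system* has real unknowns $\xi_i$, indexed by bit strings of a given length, and equations of the forms

$$\xi_i=1,\qquad \xi_i+\xi_j=\xi_k,\qquad \xi_i\xi_j=\xi_k. \tag{1}$$

The equations are also indexed by bit strings. The input consists of Boolean circuits that compute the indices of the unknowns in each equation. The class $\mathrm{succ}\exists\mathbb R$ is the succinct counterpart of the existential theory of the reals. We need only the following facts about it.

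**Theorem 2 (van der Zander et al., 2023; Bläser et al., 2024)** *Solvability of succinct systems is $\mathrm{succ}\exists\mathbb R$-complete under polynomial-time reductions. This class equals nondeterministic exponential time on the real RAM, and it lies between NEXP and EXPSPACE.*

See Theorems 4.5 and 5.3 and the proof of Lemma 6.4 in the first paper, and Lemma 2 in the second.

To encode a succinct system in a query, we need one independence statement to impose many constraints. Call a vertex $v\notin C\cup\{a,b\}$ *pinned* if it has two neighbors that belong to $C$ and have degree one in the Markov network. We use the following property.

- **Pendant union:** For every set $D$ of pinned vertices,

$$a\perp_P b\mid C\ \Rightarrow\ a\perp_P b\mid C\cup D. \tag{2}$$

## 3 Pendant union and its consequences

We first prove pendant union. We then use it to express systems of constraints on couplings as queries, and show that such systems can prescribe which entries of an exponentially large matrix vanish.

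**Theorem 3** *Pendant union holds for every strictly positive binary distribution.*

**Proof:** By induction it suffices to treat $D=\{v\}$. Let $v',v''\in C$ be two neighbors of $v$ of degree one, and fix the rest of $C$. By factorization, the marginal of $P$ on $a,b,v,v',v''$ then has the form

$$M_v(a,b)\,f(v,v')\,g(v,v''),$$

where $f$ and $g$ are nonsingular. The antecedent of Eq. 2 gives

$$\det(M_-+tM_+)=0\quad\text{for}\quad t=\frac{f(+,v')}{f(-,v')}\cdot\frac{g(+,v'')}{g(-,v'')}.$$

Each of the two ratios takes two distinct positive values, so $t$ takes at least three values. The determinant has degree at most two in $t$, so it vanishes identically. Its constant and quadratic coefficients give $\det M_-=\det M_+=0$, which is the conclusion of Eq. 2. $\square$

A *scheme* consists of disjoint sets of variables $A,B,H,Z$ and a list of *factors*. Each factor $f$ has a set $E_f\subseteq A\cup B\cup H$ of one, two or three *ends*, and a *scope* $S_f\subseteq Z$. Every variable outside $Z$ is an end of some factor. Some factors with two ends are *marked*. The *skeleton* is the graph on $A\cup B\cup H$ that joins two variables when they are ends of a common factor. A value of $Z$ is a *context*.

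Suppose each factor is assigned a positive function $\psi_f(E_f,S_f)$. A factor with two ends is *open* in a context if the coupling of its ends is nonzero there, and *closed* otherwise. The assignment is a *solution* if every marked factor is open in some context, and $F=\sum_H\prod_f\psi_f$ satisfies

$$J_{\alpha\beta}F\equiv0\quad\text{for all }\alpha\in A,\ \beta\in B. \tag{3}$$

Expanding $\log F$ shows that Eq. 3 is equivalent to a factorization $F=F_1(A,Z)F_2(B,Z)$.

**Theorem 4** *From a scheme whose skeleton has treewidth $w$, one can construct in polynomial time a query $(G,a,b,C)$ that has a witness if and only if the scheme has a solution. The treewidth of $G-C$ is at most $\max(w,5)+2$. A witness with rational values yields a solution with rational values.*

**Proof:** We first build a graph $G_0$. Its vertices are the variables of the scheme, two new vertices $a,b$, a copy $v_f$ of each end $v$ of each factor $f$, and two pendant vertices $v',v''$ for each $v\in A\cup B$. Its *required* edges are:

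- $(a,\alpha)$ for $\alpha\in A$, and $(b,\beta)$ for $\beta\in B$;
- $(v,v')$ and $(v,v'')$ for $v\in A\cup B$;
- $(v,v_f)$ for every copy;
- $(u_f,v_f)$ for every marked factor $f$ with ends $u,v$.

Let $K_f=\{v_f:v\in E_f\}\cup S_f$. Every pair that lies in some $K_f$ and is not a required edge is an *optional* edge of $G_0$. To obtain $G$, add for each optional edge $e$ a vertex $m_e$ adjacent only to the two ends of $e$. Let $C$ consist of $Z$ and the pendant vertices.

Suppose $P$ is a witness, and let $P_0$ result from summing over all the $m_e$. Among pairs of vertices of $G_0$, summing over $m_e$ affects only the coupling of $e$. Hence the Markov network of $P_0$ is a subgraph of $G_0$ that contains every required edge. Each clique of $G_0$ lies in $Z$, in some $K_f$, or in a required edge. Thus

$$P_0=\omega(Z)\,R\,\prod_f\Big[\kappa_f(K_f)\prod_{v\in E_f}N_{v,f}(v,v_f)\Big], \tag{4}$$

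where $R$ is a product of tables on the edges at $a$, at $b$ and at the pendant vertices. These tables and the tables $N_{v,f}$ are nonsingular.

Define $\psi_f$ by summing the bracket in Eq. 4 over the copies. For marked $f$, this is a product of three tables that are all nonsingular in some context, so $f$ is open there. If $P$ is rational, all these functions can be chosen rational.

Let $\alpha\in A$ and $\beta\in B$. By Theorem 3, $a$ and $b$ remain independent in $P_0$ when $(A\cup B)\setminus\{\alpha,\beta\}$ is added to $C$. For each value of this larger set, the table of $a,b$ is a product of the nonsingular tables on $(a,\alpha)$ and $(\beta,b)$, the table of $F$ in $\alpha,\beta$, and positive diagonal matrices. So the table of $F$ is singular, and Eq. 3 holds.

Conversely, take a solution. Let every $N_{v,f}$ be the table $N$ with diagonal entries $1$ and off-diagonal entries $\varepsilon$. Obtain $\kappa_f$ by applying $N^{-1}$ to $\psi_f$ in each of its ends. For small $\varepsilon>0$, all the $\kappa_f$ are positive. Use the table $e^{uv}$ for each edge $(u,v)$ in $R$, and let $\omega$ be a normalizing constant.

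Then Eq. 4 defines a distribution $P_0$ whose Markov network lies in $G_0$ and contains all required edges. Summing over the copies and $H$ leaves $\omega RF_1(A,Z)F_2(B,Z)$, so $a\perp_{P_0}b\mid C$. Now put

$$P=P_0\prod_{e=(u,v)\text{ optional}}\frac{\exp(\delta_e m_e(u+v))}{2\cosh(\delta_e(u+v))},\qquad \delta_e>0.$$

This distribution has marginal $P_0$. Both edges at $m_e$ have coupling $\delta_e$, and

$$J_{uv}P=J_{uv}P_0-\tfrac12\log\cosh2\delta_e.$$

Choose $\delta_e$ so that this is not identically zero. Then $P$ is a witness.

Finally, take a tree decomposition of the skeleton. Each $E_f$ lies in a bag, to which we attach a bag holding $E_f$ and its copies. The new bag has at most six vertices. Each $m_e$ needs one more bag of size at most three. Adding $a$ and $b$ to all bags gives the stated bound. $\square$

A *pattern* is a pair of formulas $\Psi_0,\Psi_1$ in conjunctive normal form, over a set $Z$ of variables partitioned into $X,Y,W$. The value $+1$ stands for true. A *realization* consists of $2\times4$ matrices $U(\mathbf X)$ and $4\times2$ matrices $V(\mathbf Y)$, all with positive entries, such that for every $\mathbf X,\mathbf Y,\mathbf W$,

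$$\begin{aligned}\Psi_0(\mathbf X,\mathbf Y,\mathbf W)&\Rightarrow\det\big(U(\mathbf X)V(\mathbf Y)\big)=0,\\ \Psi_1(\mathbf X,\mathbf Y,\mathbf W)&\Rightarrow\det\big(U(\mathbf X)V(\mathbf Y)\big)\ne0.\end{aligned} \tag{5}$$

A scheme can specify the variables on which a factor depends, but not the contexts in which it is open. The next construction nevertheless makes certain factors act as the literals of a formula.

**Theorem 5** *From a pattern one can construct in polynomial time a scheme that has a solution if and only if the pattern has a realization. Its skeleton has treewidth at most 10. A rational solution yields a rational realization.*

**Proof:** Delete the tautological clauses and list every remaining clause twice.

*Construction.* Let $A=\{\alpha,\alpha_+,\alpha_-\}$. A *link* from $\beta\in B$ to $\beta'\in B$ with *anchor* $\alpha'\in A$ has a *hub* $h\in H$ and three marked factors. These are a *feed* $(\alpha',h)$ with scope $Z$, and two *arms* $(h,\beta)$ and $(h,\beta')$. Links are used in two ways.

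- A *relay* is a link with its own hub, whose arms have empty scope.
- A *switch* for $z\in Z$ consists of two links, its *halves*. They share a hub and have no other end in common. All four arms have scope $\{z\}$.

A *chain* with anchor $\alpha'$ has variables $\beta_0,\dots,\beta_k\in B$, where $k$ is odd, and a link with that anchor from $\beta_{j-1}$ to $\beta_j$ for $j=1,\dots,k$. Odd-numbered links are relays, and even-numbered links are halves of switches. The chain ends in an unmarked factor $(\alpha',\beta_k)$ with scope $Z$, its *drain*.

The scheme has the following parts. All variables of $B$ and $H$ are distinct unless we identify them explicitly.

1. For each sign $\sigma$, there is a *reference chain* with anchor $\alpha_\sigma$. A marked factor with scope $Z$, its *source*, joins $\alpha_\sigma$ to its first variable.

2. There are two variables $s_0,s_1\in B$. Each clause of $\Psi_i$ has a chain with anchor $\alpha$ and first variable $s_i$. A further marked source $(\alpha,s_1)$ has empty scope.

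3. For each $z\in Z$, a switch for $z$ has one half in each reference chain.

4. For each occurrence of a literal "$z=\sigma$" in a clause, a switch for $z$ has one half in the chain of that clause and the other in reference chain $\sigma$.

5. The *core* has variables $h_0,h_1,h_2\in H$ and five factors. They are $(\alpha,h_1,h_2)$ with scope $X$, $(h_1,h_2,h_0)$ with scope $Y$, $(h_0)$ and $(h_0,s_1)$ with scope $Z$, and $(h_0,s_0)$ with empty scope. Only the last is marked.

Order the switches so that those of each clause are consecutive, and let every chain visit its switches in this order.

To bound the treewidth, put $A\cup\{s_0,s_1\}$ in every bag and sweep through the switches in order. Keep the current variables of the two reference chains and of the current clause chain. Passing a relay or a switch requires its hub and at most two further variables. These bags have at most $5+3+3=11$ vertices. The core needs one bag of size eight.

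Call the relays, switches, sources, drains and core *gadgets*. Distinct gadgets share no variable of $H$. So each coupling in Eq. 3 is a sum of *contributions*, one from each gadget that contains both variables.

*From a solution to a realization.* Consider a switch for $z$, with one half from $\beta$ to $\beta'$ and the other half anchored at $\alpha''$. The only other gadget containing $\beta$ is a relay whose anchor is not $\alpha''$. Hence the switch alone contributes to the pair $(\alpha'',\beta)$, and likewise to $(\alpha'',\beta')$. Eq. 3 and the path rule give:

$(*)$ Whenever the feed of one half of a switch is open, both arms of the other half are closed.

Each feed is open in some context. So the two arms of each half are closed at a common value of $z$. Being marked, they are both open at the other value, which we call the *open value* of that half. The arms of a relay are always open.

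It follows that, in each context, a link from $\beta$ to $\beta'$ with anchor $\alpha'$ makes a nonzero contribution to both or to neither of $(\alpha',\beta)$ and $(\alpha',\beta')$. In the first case call the link *active*. At an interior variable of a chain only the two adjacent links contribute. By Eq. 3, the links of a chain are therefore all active or all inactive.

The source of reference chain $\sigma$ is open in some context $\mathbf Z^\sigma$. Only the first link can cancel its contribution, so the whole chain is active in that context. Every half for $z$ in this chain therefore has open value $\mathbf Z^\sigma_z$. By $(*)$, its partner has the opposite open value. The switches of item 3 now give $\mathbf Z^-=-\mathbf Z^+$.

Exchanging the two values of a variable of $Z$ in all factors turns a solution into a solution. So we may assume that $\mathbf Z^+$ is the context in which every variable is $+1$. By item 4, the arms of a half in a clause chain are then open exactly when its literal is false. In particular, the chain of a satisfied clause is inactive.

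Let $U(\mathbf X)$ and $V(\mathbf Y)$ be the tables of the first two factors of the core, with $(h_1,h_2)$ as the inner index. If $\Psi_0$ holds, no chain contributes to $(\alpha,s_0)$, so the core contributes zero. Since $(h_0,s_0)$ is always open, the path rule gives $\det(UV)=0$. If $\Psi_1$ holds, the core must cancel the nonzero contribution of the source $(\alpha,s_1)$, so $\det(UV)\ne0$. Thus Eq. 5 holds, and $U,V$ are rational if the solution is.

*From a realization to a solution.* Write $\ell=\log\cosh$. Summing $\exp(h(t\alpha'+p\beta+q\beta'))$ over $h$ gives $2\cosh(t\alpha'+p\beta+q\beta')$. This is an even function of $(\alpha',\beta,\beta')$, so its logarithm has only monomials of degree zero and two. Computing their coefficients gives

$$\ell(t\alpha'+p\beta+q\beta')=\Phi(t,p,q)\,\alpha'\beta+\Phi(t,q,p)\,\alpha'\beta'+\text{terms free of }\alpha', \tag{6}$$

where

$$\Phi(t,p,q)=\frac14\sum_{\pm}\big[\ell(t+p\pm q)-\ell(t-p\pm q)\big].$$

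The function $\Phi$ is continuous, odd in $t$ and in $p$, and even in $q$. Since $|\ell'|<1$, we have $|\Phi(t,1,q)|<1$. Moreover,

$$\varphi(t)=\Phi(t,1,1)=\tfrac14\big[\ell(t+2)-\ell(t-2)\big]$$

is an increasing bijection from $\mathbb R$ onto $(-1,1)$.

Give each half in reference chain $\sigma$ the open value $\sigma$, and give its partner the open value $-\sigma$. The arms of a link from $\beta$ to $\beta'$ receive the tables $e^{h\beta}$ and $e^{-h\beta'}$ when open, and the constant $1$ when closed. Relay arms are always open. Call a chain *available* in a context if all its arms are open. Reference chain $\sigma$ is available when all of $Z$ equals $\sigma$, and a clause chain is available exactly when its clause is false.

In each context we give each chain a *flow* $r\in(-1,1)$, nonzero exactly when the chain is available. Its feeds receive the table $\exp(\varphi^{-1}(r)\alpha'h)$, and its drain receives $e^{r\alpha'\beta_k}$. In every switch, all three factors of one half then equal $1$, so Eq. 6 applies to the other half. The contributions of a chain cancel at $\beta_1,\dots,\beta_k$ and leave only the term $r\alpha'\beta_0$.

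An available reference chain gets flow $1/2$. Its source receives $e^{-r\alpha_\sigma\beta_0}$, which cancels the remaining term.

In the core, use $U(\mathbf X)$ and $V(\mathbf Y)$ for the first two factors, and write their product as

$$\exp(c_0+c_1\alpha+c_2h_0+t\alpha h_0).$$

Here $t=0$ exactly when $\det(UV)=0$. Assign $e^{-c_2h_0}$ to $(h_0)$, $e^{h_0s_0}$ to $(h_0,s_0)$, and $e^{qh_0s_1}$ to $(h_0,s_1)$, where $q$ is chosen below.

Fix $\lambda\in(0,1)$ such that $\lambda\le|\varphi(t)|$ in each of the finitely many contexts that satisfy $\Psi_1$. This is possible by Eq. 5. Assign $e^{\lambda\alpha s_1}$ to the source at $s_1$. It remains to satisfy

$$\Phi(t,1,q)+r_0=0,\qquad \Phi(t,q,1)+\lambda+r_1=0, \tag{7}$$

where $r_i$ is the total flow of the clause chains of $\Psi_i$.

If $\Psi_1$ holds, then $r_1=0$, and by continuity some $q\in[-1,1]$ gives $\Phi(t,q,1)=-\lambda$. Otherwise put $q=0$. If $\Psi_0$ holds, then $t=r_0=0$ and the first equation is satisfied.

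If $\Psi_i$ fails, Eq. 7 requires a value of $r_i$ in $(-1,1)$. At least two of its chains are available, because clauses were listed twice. So $r_i$ can be split among the available chains into nonzero flows in $(-1,1)$, even when $r_i=0$.

Now $\log F$ has no monomial that meets both $A$ and $B$, so Eq. 3 holds. Every chain is available in some context, so every marked factor is open in some context. $\square$

## 4 Forced dependencies beyond trees

The main result now follows by writing arithmetic as a pattern.

**Theorem 6** *Deciding whether a query has a witness is $\mathrm{succ}\exists\mathbb R$-complete, even when $G-C$ has treewidth at most 12. Consequently, deciding whether a query is forced is coNEXP-hard, and this problem belongs to neither P nor NP.*

**Proof:** For a graph on $n$ vertices, a real RAM can guess $2^n$ probabilities and check in exponential time that they form a witness. Membership follows from Theorem 2. For hardness, by Theorems 4 and 5, it suffices to reduce succinct systems to patterns.

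*The pattern.* Add two new indices, written $0$ and $1$, that stand for the constants $\xi_0=0$ and $\xi_1=1$. Rewrite each equation $\xi_i=1$ as $\xi_0+\xi_1=\xi_i$.

We prescribe certain entries of a matrix to be zero or nonzero. Its first rows, called *points*, are $D_1,D_2,D_3$ and $Q_{ij}$ for all indices $i,j$. Their intended vectors are $(1,0,0)$, $(0,1,0)$, $(1,1,0)$ and $(\xi_i,\xi_j,1)$. Its first columns, called *lines*, are as follows.

| Line | Zero at | Nonzero at | Intended vector |
|---|---|---|---|
| $\Omega$ | $D_1,D_2,D_3$ | all $Q_{ij}$ | $(0,0,1)$ |
| $\Gamma_i$ | $D_2$, and $Q_{ij}$ for all $j$ | $D_1,D_3$; also $Q_{11}$ if $i=0$ | $(1,0,-\xi_i)$ |
| $\Lambda_j$ | $D_1$, and $Q_{ij}$ for all $i$ | $D_2$; also $Q_{11}$ if $j=0$ | $(0,1,-\xi_j)$ |
| $\Delta$ | $D_3$, and all $Q_{ii}$ | $D_2$ | $(1,-1,0)$ |
| one per equation $\xi_i+\xi_j=\xi_k$ | $D_3,Q_{0j},Q_{ik}$ | $D_2$ | $(1,-1,\xi_j)$ |
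| one per equation $\xi_i\xi_j=\xi_k$ | $Q_{00},Q_{1j},Q_{ik}$ | $D_2$ | $(\xi_j,-1,0)$ |

There are three more rows $I_1,I_2,I_3$ and three more columns $I'_1,I'_2,I'_3$. Column $I'_s$ is nonzero at $I_s$ and zero at every other row. No other entries are prescribed.

Name the rows by bit strings $\mathbf X$ and the columns by bit strings $\mathbf Y$. From the circuits of the system we obtain, in polynomial time, circuits that recognize the prescribed zeros and the prescribed nonzeros. Introducing a variable of $W$ for each gate turns them into formulas $\Psi_0,\Psi_1$ in conjunctive normal form. An entry is a prescribed zero exactly when some $\mathbf W$ satisfies $\Psi_0$, and a prescribed nonzero exactly when some $\mathbf W$ satisfies $\Psi_1$.

*From a realization to real numbers.* By the Cauchy–Binet formula, the matrix with entries $\det(U(\mathbf X)V(\mathbf Y))$ has rank at most $\binom42=6$. Our rows and columns form a block triangular submatrix, in which the last three rows and columns give a nonsingular diagonal block. So the block of points and lines has rank at most three. We may therefore represent points and lines by vectors in $\mathbb R^3$ whose inner products obey the table. Rescaling a vector by a nonzero number preserves this.

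The entries of $D_1,D_2,Q_{00}$ against $\Gamma_0,\Lambda_0,\Omega$ form a nonsingular diagonal matrix, and $Q_{11}$ is nonzero against all three lines. After a change of basis and rescaling,

$$D_1=(1,0,0),\quad D_2=(0,1,0),\quad Q_{00}=(0,0,1),\quad Q_{11}=(1,1,1),$$

and every $Q_{ij}$ has third coordinate $1$.

The line $\Gamma_i$ has second coordinate zero and first coordinate nonzero. So the first coordinate of $Q_{ij}$ depends only on $i$. Call it $\xi_i$, and note that $\xi_0=0$ and $\xi_1=1$. Similarly, $\Lambda_j$ shows that the second coordinate depends only on $j$. The line $\Delta$ is a nonzero multiple of $(1,-1,0)$. Hence $Q_{ij}=(\xi_i,\xi_j,1)$, and $D_3$ is a nonzero multiple of $(1,1,0)$.

Scale the line of an equation to the form $(\mu,-1,\nu)$. For an addition, its three zeros give $\mu=1$, $\nu=\xi_j$ and $\xi_i+\xi_j=\xi_k$. For a multiplication, they give $\nu=0$, $\mu=\xi_j$ and $\xi_i\xi_j=\xi_k$. So the system is solvable.

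*From real numbers to a realization.* Given a solution of the system, the intended vectors are nonzero and obey the table. We first arrange that each has both a positive and a negative coordinate.

Let $m=(1,-1,0)$ and $m'=(1,1,-2)$. After a common generic rotation, no point is orthogonal to $m$ and no line is orthogonal to $m'$. Let $T$ be the symmetric matrix with eigenvalues $\tau,1/\tau,1$ on $m,m',(1,1,1)$. Apply $T$ to the points and $T^{-1}$ to the lines. Inner products are preserved. As $\tau\to\infty$, the directions of the points approach $\pm m$ and those of the lines approach $\pm m'$, so a large $\tau$ suffices.

The plane orthogonal to a vector with coordinates of both signs has a basis of positive vectors. Use such a basis as the rows of a $2\times3$ matrix $U^\circ$ for each point, and as the columns of a $3\times2$ matrix $V^\circ$ for each line. Then $\det(U^\circ V^\circ)$ is the inner product of the cross products of the two bases. It is therefore a nonzero multiple of the inner product of the point and the line.

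Form $U$ by repeating the third column of $U^\circ$. Form $V$ by replacing the third row of $V^\circ$ with two rows, each equal to half of it. Then $UV=U^\circ V^\circ$.

For $I'_s$, let $k\in\mathbb R^3$ have $6$ in position $s$ and $3$ elsewhere, and give $V$ the columns

$$(k_1,k_2,1,k_3-1),\qquad (k_1,k_2,2,k_3-2).$$

Its product with the matrix of any point has two equal columns and is singular. For $I_r$, let $d\in\mathbb R^3$ have $3$ in position $r$ and $-1$ elsewhere, and give $U$ the rows

$$(2,2,3,2),\qquad (2,2,3,2)+(d_1,d_2,d_3,d_3).$$

The determinant for $(I_r,I'_s)$ is $-d\cdot k$, which is $-12$ if $r=s$ and $0$ otherwise. Strings that name no row or column receive arbitrary positive matrices. This gives a realization and completes the reduction.

Since $\mathrm{NEXP}\subseteq\mathrm{succ}\exists\mathbb R$, recognizing forced queries is coNEXP-hard. If this problem were in NP, then $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$, and so $\mathrm{NEXP}=\mathrm{coNEXP}=\mathrm{NP}$. That contradicts the nondeterministic time hierarchy theorem. $\square$

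**Theorem 7** *There is a query that has a witness but has no witness with rational probabilities.*

**Proof:** Apply the reduction to the equations $\xi=1$, $\xi+\xi=\xi'$ and $\xi''\xi''=\xi'$. They have a real solution, so a witness exists. By Theorems 4 and 5, a rational witness would give a rational realization. The rank factorization, change of basis and rescalings in the proof of Theorem 6 could then be carried out over $\mathbb Q$. This would produce a rational square root of $2$. $\square$

The next two theorems show that the problem stops being tractable between treewidth one and treewidth two, unless P = NP. If $G-C$ has no path from $a$ to $b$, then the query is not forced, since every $P$ with Markov network $G$ is a witness.

**Theorem 8** *Suppose $G-C$ contains exactly one path $\pi$ from $a$ to $b$. For each edge $e$ of $\pi$, let $S_e$ be the set of vertices of $C$ adjacent to both ends of $e$. The query is forced if and only if the sets $S_e$ are pairwise disjoint. In particular, forced queries can be recognized in polynomial time when $G-C$ is a forest.*

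**Proof:** Every edge of $\pi$ is a bridge of $G-C$, so deleting these edges leaves the vertices of $\pi$ in distinct components. The part outside $C$ of any clique of $G$ either lies within one component or is an edge of $\pi$.

Let $P$ have Markov network $G$. By factorization, the table $P(a,b,\mathbf C)$ is a product of positive diagonal matrices and tables $M_e$, one for each edge of $\pi$. Each $M_e$ depends on $\mathbf C$ only through $S_e$. It is nonsingular for some value of $S_e$, because $e$ is an edge of the Markov network. If the sets $S_e$ are disjoint, one value of $C$ makes all the $M_e$ nonsingular, so $P$ is not a witness.

Suppose instead that $z\in S_e\cap S_{e'}$ for distinct edges $e=(x,y)$ and $e'=(x',y')$. Define

$$\log P=\text{const}+\sum_{(u,v)\in G}uv+zxy-zx'y'.$$

By expansion, the Markov network of $P$ is $G$. The table $M_e$ is singular when $z=-1$, and $M_{e'}$ is singular when $z=+1$. Hence $P$ is a witness. $\square$

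**Theorem 9** *Deciding whether a query is forced is NP-hard when $G-C$ is a series-parallel graph, and thus has treewidth at most two.*

**Proof:** Take a 3-CNF formula with $n$ clauses, none of them tautological. Create vertices $a=v_0,v_1,\dots,v_n=b$. For each occurrence $o$ of a literal in clause $i$, add a path $v_{i-1},p_o,q_o,v_i$, and attach two pendant vertices to $p_o$. For each pair $\{o,o'\}$ of complementary occurrences, add a vertex $z_{oo'}$ adjacent to $p_o,q_o,p_{o'},q_{o'}$. Join all the $z$ vertices to one another. Let $C$ consist of these vertices and the pendant vertices. Then $G-C$ is series-parallel.

Suppose the formula is satisfiable, and select one true occurrence in each clause. By Theorem 3, a witness would remain a witness after adding to $C$ the vertex $p_o$ of every unselected occurrence. Exactly one path from $a$ to $b$ then remains. Its sets $S_e$ are disjoint, since no two selected occurrences are complementary. By Theorem 8, there is no witness.

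Suppose the formula is unsatisfiable. Let $\chi_o$ be $1$ if every $z_{oo'}$ equals the sign of the literal $o$, and $0$ otherwise. Define

$$\log P=\text{const}+\sum_{(u,v)\in G}uv+\sum_o(\chi_o-1)\,p_oq_o.$$

The Markov network of $P$ is $G$, and the coupling of $(p_o,q_o)$ is $\chi_o$. For any value of $C$, the occurrences with $\chi_o=1$ contain no complementary pair. So some clause has $\chi_o=0$ for all its occurrences. The conditional distribution factors across the middle edges of that clause, and $P$ is a witness. $\square$

For comparison we record the answer for normal distributions. That a unique path forces dependence is a case of the criterion of Peña et al. (2009).

**Theorem 10** *The variables $a$ and $b$ are dependent given $C$ in every nondegenerate normal distribution with Markov network $G$ if and only if $G-C$ has exactly one path from $a$ to $b$.*

**Proof:** Let $K$ be the precision matrix with the rows and columns of $C$ deleted. Independence means $(K^{-1})_{ab}=0$. By the path expansion of Jones and West (2005),

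$$(K^{-1})_{ab}\det K=\sum_\pi\det K_{\setminus\pi}\prod_{(u,v)\in\pi}(-K_{uv}), \tag{8}$$

where $\pi$ ranges over the paths from $a$ to $b$ in $G-C$, and $K_{\setminus\pi}$ omits the vertices of $\pi$. The sum is zero if there is no path, and nonzero if there is exactly one.

Given two paths, choose an edge $e$ that lies only on the first. Consider the precision matrices with graph $G$ that are positive on $e$ and negative on all other edges. They form a convex set. The sum in Eq. 8 is negative when the entries on all edges off the first path are sufficiently small. It is positive when those off the second path are sufficiently small. So it vanishes somewhere in the set. $\square$

## 5 Discussion

The reduction combines pendant union with several older ideas. A coupling that vanishes only in some contexts is an instance of context-specific independence (Boutilier et al., 1996), and Eq. 6 is the star-triangle transformation of the Ising model. The encoding of arithmetic by points and lines goes back to von Staudt and underlies the universality theorem of Mnëv (1988). Boege (2022) used it to prove hardness and irrationality results for general systems of Gaussian independence constraints. What is added here is the simulation of exponentially many incidences by one graph and one independence statement, under strict positivity.

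Becker, Geiger and Meek derived the tree theorem from the graphoid axioms and one further property, decomposable transitivity. Theorem 6 limits how far this approach can be taken. No sound proof system with polynomial-time checkable proofs gives all forced queries proofs of polynomial length.

Allowing long derivations is unlikely to help. Suppose that a finite list of valid properties, each deriving a disjunction of independence statements from a conjunction, ruled out the independence in every forced query. A witness would then exist exactly when some ternary relation obeys the list, has Markov network $G$, and contains $a\perp b\mid C$. Such a relation can be guessed and checked in exponential time, so we would have $\mathrm{succ}\exists\mathbb R=\mathrm{NEXP}$.

Two questions remain open. We do not know the least treewidth of $G-C$ at which the problem becomes coNEXP-hard. It lies between 2 and 12. Also, our bounds on treewidth concern $G-C$, and our graphs have large cliques inside $C$. We have not determined the complexity when $G$ itself has bounded treewidth.

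## References

Becker, A., Geiger, D., & Meek, C. (2000). Perfect tree-like Markovian distributions. In *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*, pp. 19–23. arXiv:1301.3834.

Bläser, M., Dörfler, J., Liśkiewicz, M., & van der Zander, B. (2024). The existential theory of the reals with summation operators. In *Proceedings of ISAAC 2024*, LIPIcs 322. arXiv:2405.04697.

Boege, T. (2022). *The Gaussian conditional independence inference problem*. Ph.D. thesis, Otto-von-Guericke-Universität Magdeburg.

Bouckaert, R. (1995). *Bayesian belief networks: From construction to inference*. Ph.D. thesis, Utrecht University.

Boutilier, C., Friedman, N., Goldszmidt, M., & Koller, D. (1996). Context-specific independence in Bayesian networks. In *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*, pp. 115–123.

Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N., & Zwiernik, P. (2017). Total positivity in Markov structures. *Annals of Statistics, 45*, 1152–1184.

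Jones, B., & West, M. (2005). Covariance decomposition in undirected Gaussian graphical models. *Biometrika, 92*, 779–786.

Lauritzen, S. (1996). *Graphical models*. Oxford University Press.

Makowski, M. (2024). On the complexity of the conditional independence implication problem with bounded cardinalities. In *Proceedings of MFCS 2024*. arXiv:2408.02550.

Mnëv, N. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, pp. 527–543. Springer.

Peña, J. M., Nilsson, R., Björkegren, J., & Tegnér, J. (2009). An algorithm for reading dependencies from the minimal undirected independence map of a graphoid that satisfies weak transitivity. *Journal of Machine Learning Research, 10*, 1071–1094.

van der Zander, B., Bläser, M., & Liśkiewicz, M. (2023). The hardness of reasoning about probabilities and causality. In *Proceedings of IJCAI 2023*. arXiv:2305.09508.
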